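# The Price of Averaging in Online Test-Time Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The online version of adaptive test-time personalization (ATP-online) computes every update direction at the fixed global model, averages the directions over the test stream, and takes one step with learned rates. We show that this design has a limit that no choice of rates, unsupervised loss or architecture removes. We construct linearly separable clients in dimension $n+3$ on which two successive steps of entropy minimization bring a linear model to error $0.02$, using polynomially many unlabeled samples. In contrast, for each fixed batch size, every averaged scheme with a continuous model has long-stream error at least $0.49$ on some client, unless it adapts $2^{\Omega(n)}$ parameters. For ATP with stored normalization statistics, the bound holds at every batch size. The client family allows an $n^{-4}$ fraction of arbitrary inputs, and the scheme may use exact real arithmetic with no Lipschitz bound. The main tool is a cancellation theorem: a shift that escapes polynomially many bounded tests can be hidden *exactly* from a polynomial map of fixed degree. Under the Lipschitz and norm assumptions used to analyze ATP, we also obtain an exponential lower bound on the product of the constants. It holds for one fixed client population, for batch sizes up to $10n$, and even if the global model is trained jointly with the rates.

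## 1 Introduction

In test-time personalized federated learning, a new client adapts a global model using only unlabeled data. Bao, Wei, Wang and He [1] introduced this setting together with ATP, which learns one adaptation rate per module from source clients. Their strongest variant, ATP-online, differs from sequential methods such as Tent [2] in that it never computes a direction at an adapted model. All directions are computed at the global model and then averaged. This keeps the size of the update stable along the stream.

The theory in [1] shows that good rates can be learned when they exist. It leaves open what the best rates can achieve. One might hope to recover whatever averaging loses by using more rates, a better unsupervised loss or a larger network. One might also train the global model for adaptation, as [1] suggests for future work. We show that in general these changes do not suffice:

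> *Recomputing the update direction once can be worth exponentially many parameters.*

The main difficulty is precision. On a long stream, the average converges to an exact vector of real numbers. A network can amplify arbitrarily small differences in this vector, and it can cancel large terms between coordinates. Lower bounds for statistical queries rely on a tolerance, so they do not apply. Batch normalization (BN) also makes the vector nonlinear in the client's distribution, so a kernel argument does not apply either. We need two clients that require opposite predictions and agree exactly on a system of polynomial statistics.

Our contributions are the following.

- We construct a family of clients, closed under a small contamination of its clean members, on which two steps of entropy minimization succeed with a single rate. (Section 3)
- We prove a cancellation theorem for real polynomial maps. Its bounds depend on neither the coefficients nor the number of variables. (Section 4)
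- We deduce that, at fixed batch size, averaging needs exponentially many parameters to succeed on all these clients in the long-stream limit. (Section 5)
- Under the assumptions of [1], we show that joint training on a fixed population needs exponentially large Lipschitz and norm constants when the batch size is at most $10n$. This range of batch sizes is optimal up to a constant factor. (Section 5)

## 2 Related works

**Test-time adaptation.** Tent [2] minimizes entropy sequentially. Zhao et al. [3] document the resulting batch dependency, which motivates the averaging in [1]. Recent theory gives minimax bounds on recovery from a shift [4], and studies when unlabeled evidence identifies the right adaptation [5]. In our example, the right adaptation is identifiable and a simple algorithm finds it. The failure comes from averaging at a fixed model.

**Statistical queries.** Kasiviswanathan et al. [6] separate adaptive from non-adaptive queries with their masked parity problem. Daniely and Feldman [7] and Dagan and Feldman [8] prove such separations for linear classifiers. Queries on several samples are studied in [9, 10]. These lower bounds concern bounded queries answered up to a tolerance.

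**Exact sketches and pooling.** Lower bounds for deterministic linear sketches come from their kernels and from Gelfand widths [11]. Averaging a function of several inputs is known as Janossy pooling [12]. Wagstaff et al. [13] and Syed, Nambiar and Siegel [14] bound the latent dimension needed for universality on sets of a given size. Zweig and Bruna [15] prove an exponential bound for single-input pooling with analytic activations. We treat arbitrary statistics of any fixed order on unbounded streams, for one task that two rounds of single-sample gradients solve.

**Comparison with masked parity [6].** Our clients use the idea behind masked parity: one part of the data reveals a key, and another part reveals a bit only to a query that knows the key. Theorem 5.2 extends the corresponding Fourier argument to batches. We add a realization of both rounds by ordinary entropy gradients and, more importantly, we remove the tolerance for nonlinear statistics. To our knowledge, Theorems 4.1 and 5.1 are new for every order greater than one.

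## 3 Motivation

We first define a class of methods containing ATP-online, and then construct the clients.

### 3.1 Averaged test-time personalization

**Preliminary.** Inputs lie in a finite set $\mathcal X$ and labels in $\{\pm1\}$. A model outputs class probabilities $f(x;w)$ and is continuous in its adapted parameters $w\in\mathbb R^D$. A client with input distribution $P$ receives independent batches $X_1,X_2,\dots\sim P^{\otimes B}$.

An **averaged scheme** consists of such a model, a global parameter $w_G$, rates $\alpha$, and an arbitrary direction map $h:\mathcal X^B\to\mathbb R^D$. It predicts on batch $k$ with

$$
w_k=w_G+(A\alpha)\odot\frac1k\sum_{i=1}^k h(X_i),
$$

where $A$ assigns each module's rate to its parameters. ATP-online is the case in which $h$ consists of negative entropy gradients and changes in BN statistics, evaluated at $w_G$.

As in [1], the error on a labeled input is $1-f_y(x;w)$. Let $\mu(P)=\mathbb E_{P^{\otimes B}}h$. By the law of large numbers and continuity, the expected error on batch $k$ converges to the **long-stream error**

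$$
\varepsilon_P=\mathbb E_{(x,y)}\big[1-f_y\big(x;\,w_G+(A\alpha)\odot\mu(P)\big)\big].
$$

**Order of a direction.** We say that $h$ has *order* $s\ge1$ if some $\tilde h:\mathcal X^s\to\mathbb R^D$ satisfies $\mu(P)=\mathbb E_{P^{\otimes s}}\tilde h$ for all $P$. Every direction has order $B$.

Suppose that the forward pass at $w_G$ normalizes with the stored statistics. Then entropy gradients and batch means are sums over single inputs, and batch variances are sums over pairs. In this case ATP's direction has order $2$ at every batch size.

### 3.2 Clients that two steps can personalize

Let $e_0,e_1,\dots,e_{n+1},e_*$ be the standard basis of $\mathbb R^{n+3}$. A client has a key $a\in\{0,1\}^n$ and a bit $b\in\{\pm1\}$. Put $a_{n+1}=1$ and $\bar a=\sum_{j=1}^{n+1}a_je_j$. The **clean client** $P_{a,b}$ draws three kinds of inputs.

- **Main input**, with probability $0.99$: the point $2e_*$.
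- **Key input**, with probability $1/200$: the point $e_0+a_je_j$, with $j$ uniform in $\{1,\dots,n+1\}$.
- **Probe**, with probability $1/200$: the point
$$
x(\omega,c,\tau)=\sum_{j=1}^n\omega_je_j+(0.1-c)e_{n+1}+\tau e_*.
$$
Here $\omega\in\{0,1\}^n$ and $c\in\{0,\dots,n\}$ are independent and uniform, and $\tau\in\{\pm1\}$ has
$$
\Pr(\tau=1\mid\omega,c)=
\begin{cases}
1/3,& b=-1,\\
2/3,& b=+1\text{ and }\langle a,\omega\rangle-c\text{ is even},\\
0,& b=+1\text{ and }\langle a,\omega\rangle-c\text{ is odd}.
\end{cases}
$$

Let $\mathcal X$ be the set of all these inputs. The label of $x$ is the sign of $\langle e_0+\bar a+be_*/20,\,x\rangle$. This inner product has absolute value at least $1/20$ on $\mathcal X$, and the main input has label $b$.

A *$\rho$-contamination* of $P$ is a mixture $(1-\rho')P+\rho'P'$, where $0\le\rho'\le\rho$ and $P'$ is any distribution on $\mathcal X$. The family $\mathcal C_n$ consists of all $n^{-4}$-contaminations of clean clients, each with the labeling rule of its clean client.

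**Proposition 3.1 (Two steps suffice).** *Let $n$ be sufficiently large. Consider the logistic model $f_{+1}(x;w)=\sigma(\langle w,x\rangle)$ with $w_G=e_0$. Take two successive gradient steps on the prediction entropy, with rate $2000(n+1)/\sigma'(1)$, averaging each gradient over at least $n^7$ fresh unlabeled inputs. On every client in $\mathcal C_n$, the resulting model has expected error at most $0.02$.*

The first step writes the key into the weights. At the new weights, only probes with $c=\langle a,\omega\rangle$ are near the decision boundary, and their gradient reveals $b$. The procedure stores $O(n)$ numbers and can accumulate its gradients at any batch size. Its Lipschitz constant, gradient norms and rate are all $O(n)$.

## 4 Cancellation: hiding a shift from exact statistics

Let $\Omega$ be a finite set. We identify $\mathbb R^\Omega$ with signed measures on $\Omega$, and $\|\cdot\|$ without a subscript denotes the $\ell_1$ norm. A **test of order $j\ge1$** is a polynomial

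$$
g(\nu)=\sum_{x_1,\dots,x_j\in\Omega}C(x_1,\dots,x_j)\,\nu(x_1)\cdots\nu(x_j),\qquad |C|\le1.
$$

**Theorem 4.1 (Cancellation).** *Let $F:\mathbb R^\Omega\to\mathbb R^D$ be a polynomial map of degree at most $s$. Let $N\ge\max\{100,5sD\}$ and $K=N^{30\cdot2^s}$. There exist $z\ge0$ with $\|z\|\le N^{-3}$, and a set $\mathcal G$ of at most $K$ tests of order at most $s$, with the following property. If $\nu\in\mathbb R^\Omega$ satisfies $|g(\nu)|\le1/K$ for all $g\in\mathcal G$, then*

$$
F(z+\nu)=F(z')\qquad\text{for some }z'\ge0\text{ with }\|z'\|\le2N^{-3}.
$$

The shift $\nu$ may be far larger than $z$ and $z'$, and the conclusion is an exact equality. Since $z$ and $z'$ are nonnegative, they can be added to probability distributions as contamination. Thus, at fixed degree, exact arithmetic cannot detect a shift robustly unless one of polynomially many bounded tests detects it at inverse-polynomial tolerance.

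**Idea of the proof.** We place a base point where a minor of the Jacobian is largest. Near this point, at most $D$ coordinates can reproduce any small change of $F$, with bounds that do not involve the coefficients of $F$. By induction on the degree, we cancel the lower-degree Taylor terms at a few nearby points. What remains is a displacement of $F$ caused by the top-degree term. The tests show that the chosen coordinates can produce this displacement while moving very little, and a flow then produces it exactly.

Induction on the degree through cross terms goes back to Brauer and Birch [16, 17]. Differentiating a local parametrization to control a form is in the spirit of Cohen and Moshkovitz [18]. The maximal-determinant basis in Lemma B.3 is the classical Auerbach construction.

## 5 Theoretical analysis

We now state the lower bounds. All proofs are in Appendix B.

**Theorem 5.1 (Averaging needs exponentially many parameters).** *Let $h:\mathcal X^B\to\mathbb R^D$ have order $s$, and suppose that*

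$$
D\le\frac{2^{\,n/(90\cdot2^s)}}{100\,s\,(n+1)^{s+1}}.
$$

*Then $\mathcal C_n$ contains clients $P_+$ and $P_-$, with the same key and opposite bits, such that $\mu(P_+)=\mu(P_-)$. Every averaged scheme with direction $h$ therefore satisfies*

$$
\tfrac12\big(\varepsilon_{P_+}+\varepsilon_{P_-}\big)\ge0.49.
$$

For fixed order, this separates $2^{\Omega(n)}$ parameters for one averaged step from $n+3$ parameters for two steps. The two clients depend only on $h$. The bound survives if every parameter has its own rate and the rates are tuned on these very clients.

The clients do depend on the global model through $h$. This is unavoidable for a finite population when the model is only assumed continuous: one generic real statistic separates any finite set of distributions. To cover joint training on a fixed population, we use the assumptions of [1, Theorem 5.1].

**Theorem 5.2 (Joint training).** *Let $\mathcal Q$ be uniform over the clean clients. Consider an averaged scheme of any dimension. Assume that $f$ is $L$-Lipschitz in $w$, that each module's direction has norm at most $H$, and that $\|\alpha\|_2\le R$, all in Euclidean norms. Then*

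$$
\mathbb E_{P\sim\mathcal Q}\,\varepsilon_P\ge0.495-\tfrac12\,LHR\cdot1.01^B\,2^{-n/2}.
$$

*The expected error on batch $k$ obeys the same bound with an additional term $-LHR/\sqrt k$. In particular, if $B\le10n$, an average long-stream error of at most $0.45$ requires $LHR\ge0.09\cdot2^{n/3}$.*

The population is fixed before the scheme is chosen. The architecture, global model, loss and rates may all be optimized with full knowledge of $\mathcal Q$.

**Proposition 5.3 (Tightness).** *For sufficiently large $n$, there are averaged schemes, with directions other than ATP's, that have long-stream error at most $0.02$ on all of $\mathcal C_n$ and satisfy, respectively,*

1. *$B=1$, $D=O(n2^n)$ and $LHR=O(\sqrt n\,2^{n/2})$;*
2. *$B=1800n$, $D=1$ and $LHR\le5$.*

For fixed $B$, the least sufficient dimension is therefore $2^{\Theta(n)}$, and the least sufficient $LHR$ is $2^{n/2+O(\log n)}$. The batch size at which polynomial $LHR$ becomes sufficient is $\Theta(n)$.

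## 6 Conclusion

Averaging directions at a fixed model stabilizes online adaptation, but it fixes what is measured before anything is known about the client. On our clients, at fixed batch size and on long streams, this costs exponentially many parameters even in exact arithmetic. Recomputing the direction once removes the cost. Whether a similar gap separates $r$ from $r+1$ steps for every $r$, in exact arithmetic, remains open.

## Appendix A. More discussions

**Limitations.** The clients are a worst-case construction, and the results do not conflict with the benchmark gains reported in [1]. The constants are not optimized and are far from practical scales. Theorem 5.1 concerns the long-stream limit and does not say how long the stream must be. Its exponent decays as $2^{-s}$, and we do not know the best dependence on the order. Theorem 5.2 covers finite streams and large batches, but needs the Lipschitz and norm assumptions.

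## Appendix B. Theoretical analysis

### B.1 Proof of Proposition 3.1

Put $\phi(t)=t\sigma'(t)$. The negative entropy gradient on input $x$ is $\phi(\langle w,x\rangle)x$. We have $|\phi(t)|\le|t|e^{-|t|}\le1$, $|\phi'|\le1$ and $\phi(1)>0.19$. The rate is $\alpha=2000(n+1)/\phi(1)$.

**Exact gradients on a clean client.** At $w_G=e_0$, key inputs have logit $1$ and all other inputs have logit $0$. The first step gives

$$
w^{(1)}=\big(1+10(n+1)\big)e_0+10\bar a.
$$

The main input still has logit $0$, and key inputs have no $e_*$ component. So only probes affect the $e_*$ coordinate in the second step:

$$
w^{(2)}_*=\frac{10(n+1)}{\phi(1)}\,\mathbb E\Big[\tau\,\phi\big(10(\langle a,\omega\rangle-c)+1\big)\Big].
$$

For each $\omega$, the event $c=\langle a,\omega\rangle$ has probability $1/(n+1)$, and on it $\tau$ has mean $b/3$. Also $\sum_{j\in\mathbb Z\setminus\{0\}}|\phi(10j+1)|<0.0013$. Hence $b\,w_*^{(2)}\ge10/3-0.07>3.2$.

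**Sampling and contamination.** Let $\delta=n^{-13/4}$. In the first step, each gradient coordinate is bounded by $1$. By Hoeffding's inequality, with probability $1-o(1)$ all empirical coordinates are within $\delta+2n^{-4}$ of their clean means.

The first iterate then differs from $w^{(1)}$ by $O(n\delta)$ in each coordinate, and its $e_*$ coordinate is exactly zero. Probes have $\ell_1$ norm $O(n)$, so their logits change by $O(n^2\delta)$.

Apply Hoeffding's inequality to the second, fresh sample. With probability $1-o(1)$, the value of $w_*^{(2)}$ changes by at most $\alpha\cdot O(n^2\delta)=O(n^{-1/4})$. On this event $b\,w_*^{(2)}\ge3$, so the main input has error at most $e^{-6}$. The expected error is at most $0.01+n^{-4}+e^{-6}+o(1)\le0.02$, uniformly over $\mathcal C_n$. ∎

### B.2 Cancellation analysis

In the next three lemmas, $F:\mathbb R^\Omega\to\mathbb R^D$ is a nonconstant polynomial map of degree at most $s$, and $N\ge\max\{100,5sD\}$. We write $F'$ for its Jacobian and $\mathbb R^S$ for the vectors supported on $S\subseteq\Omega$.

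#### B.2.1 Coordinates that control the map

**Lemma B.1 (Control coordinates).** *There exist $z_0\ge0$ with $\|z_0\|\le N^{-3}/2$, and $S\subseteq\Omega$ with $|S|\le D$, such that the following holds for all complex $p$ with $\|p-z_0\|\le N^{-5}$. The columns of $F'(p)$ indexed by $S$ are independent, and*

$$
F'(p)=F'(p)M(p)
$$

*for a matrix $M(p)$ with range in $\mathbb C^S$ and $\ell_1$ operator norm at most $N$. The matrix is holomorphic in $p$, and real for real $p$.*

*Proof.* Let $r$ be the maximal rank of $F'$. It is the same over $\mathbb R$ and $\mathbb C$, since minors are real polynomials. Put $\ell=N^{-3}/2$ and $\Sigma=\{p\ge0:\|p\|\le\ell\}$. Choose an $r\times r$ minor and a point $z_0\in\Sigma$ that jointly maximize the absolute value of the minor. The maximum $V$ is positive because $\Sigma$ has nonempty interior. Let $S$ be the column set of this minor.

All minors have degree at most $m=sD\le N/5$. Markov's inequality states that a univariate polynomial of degree at most $m$, bounded by $1$ on $[0,1]$, has derivative bounded by $2m^2$ there. Let $\Delta$ be any polynomial of degree at most $m$. Apply the inequality on the segments from $p\in\Sigma$ to $0$ and to the $i$-th nonzero vertex of $\Sigma$, and subtract. This gives

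$$
\sup_\Sigma|\partial_i\Delta|\le\frac{4m^2}{\ell}\sup_\Sigma|\Delta|\le0.32\,N^5\sup_\Sigma|\Delta|.
$$

Iterate this bound and sum the Taylor series at $z_0$. For every $r\times r$ minor $\Delta$ and every $p$ in the stated complex ball,

$$
|\Delta(p)-\Delta(z_0)|\le(e^{0.32}-1)V<V/2.
$$

So the chosen minor has modulus at least $V/2$, and all $r\times r$ minors have modulus at most $3V/2$. The columns in $S$ therefore form a basis of the column space. By Cramer's rule, each column has coefficients of modulus at most $3$ in this basis. These coefficients form $M(p)$, whose norm is at most $3D\le N$. ∎

Let $\mathcal B$ be the closed real ball of radius $N^{-5}/2$ around $z_0$. Expand

$$
F(p+u)=F(p)+\sum_{j=1}^{s-1}F_{p,j}(u)+T(u),
$$

where $F_{p,j}$ is homogeneous of degree $j$. The degree-$s$ part $T$ does not depend on $p$.

**Lemma B.2 (Top-degree term).** *For each $p\in\mathcal B$ there is a map $q_p:\mathbb R^\Omega\to\mathbb R^S$ with two properties.*

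1. *Each coordinate of $q_p$ is $N^{8s}$ times a test of order $s$ with symmetric coefficients.*
2. *If $u,u'\in\mathbb R^\Omega$ satisfy $F_{p,j}(u)=F_{p,j}(u')$ for $1\le j<s$, then*
$$
T(u)-T(u')=F'(p)\big(q_p(u)-q_p(u')\big).
$$

*Proof.* For complex $u$ with $\|u\|<N^{-7}$, solve

$$
\dot\gamma(t)=M\big(p+(1-t)u+\gamma(t)\big)u,\qquad\gamma(0)=0.
$$

We have $\|\dot\gamma\|\le N\|u\|$ and $(N+1)N^{-7}<N^{-5}/2$. Hence the argument of $M$ stays in the ball of Lemma B.1, and the solution exists on $[0,1]$. Put $\kappa(u)=\gamma(1)\in\mathbb C^S$. This map is holomorphic, real for real $u$, and satisfies $\|\kappa(u)\|\le N\|u\|\le1$.

Since $F'M=F'$, the value $F(p+(1-t)u+\gamma(t))$ is constant in $t$. Therefore

$$
F(p+u)=F(p+\kappa(u)).\tag{1}
$$

Let $q_p$ be the degree-$s$ homogeneous part of the Taylor series of $\kappa$ at $0$. Its coefficients are the mixed partial derivatives of order $s$, divided by $s!$. Cauchy's estimate on a polydisc of radius $N^{-7}/s$ bounds them by $(sN^7)^s/s!\le(eN^7)^s\le N^{8s}$. This proves the first property.

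For the second, take a small real $t$. The hypothesis and (1) give

$$
t^s\big(T(u)-T(u')\big)=F(p+tu)-F(p+tu')=W(t)\big(\kappa(tu)-\kappa(tu')\big).
$$

Here $W(t)$ is the average of $F'$, restricted to $\mathbb R^S$, over the segment from $p+\kappa(tu')$ to $p+\kappa(tu)$. As $t\to0$, it tends to the injective map $F'(p)|_{\mathbb R^S}$. Thus $\kappa(tu)-\kappa(tu')=O(t^s)$. Its coefficient of $t^s$ is $q_p(u)-q_p(u')$. Divide by $t^s$ and let $t\to0$. ∎

**Lemma B.3 (Few points suffice).** *There is a set $Y\subseteq\mathcal B$ with $|Y|\le2D$ and the following property. Let $v\in\mathbb R^D$. Suppose that, for each $p\in Y$, the equation $F'(p)\xi=v$ has a solution in $\mathbb R^S$ with $\|\xi\|_\infty\le\theta$. Then for each $p\in\mathcal B$ it has a unique solution $\xi(p)\in\mathbb R^S$. This solution is smooth in $p$ and satisfies $\|\xi(p)\|\le D^2\theta$.*

*Proof.* Let $E$ be the intersection of the ranges of $F'(p)$ over $p\in\mathcal B$. By counting dimensions, at most $D$ of these ranges already have intersection $E$. Put the corresponding points in $Y$. The hypothesis then forces $v\in E$, and Lemma B.1 gives existence, uniqueness and smoothness. If $E=\{0\}$ we are done.

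Otherwise, for $p\in\mathcal B$ and $i\in S$, the $i$-th coordinate of the solution is a linear functional of $v\in E$. These functionals form a compact set that spans the dual of $E$. Choose a basis from this set with maximal absolute determinant, and add its at most $D$ points to $Y$.

By Cramer's rule, every functional in the set has coefficients in $[-1,1]$ in this basis. So each coordinate of $\xi(p)$ has absolute value at most $D\theta$. There are at most $D$ coordinates. ∎

#### B.2.2 Induction on the degree (proof of Theorem 4.1)

Define

$$
K_s(N)=N^{15(2^{s+1}-s-2)},\qquad\text{so that}\qquad K_0=1,\quad K_s(N)=N^{15s}K_{s-1}(N^2).
$$

We prove a stronger statement.

**Claim.** *Under the hypotheses of Theorem 4.1, there exist $z\ge0$ with $\|z\|\le N^{-3}$, and at most $K_s(N)$ tests of order at most $s$, with the following property. If all these tests satisfy $|g(\nu)|\le\eta$, where $0\le\eta\le N^{-3}/K_s(N)$, then $F(z+\nu)=F(z')$ for some $z'\ge0$ with $\|z'-z\|\le K_s(N)\eta$.*

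Since $N^3K_s(N)\le K$, the theorem follows by taking $\eta=1/K$.

If $F$ is constant, take $z=z'=0$ and no tests. This covers $s=0$. Otherwise let $z_0$, $S$, $q_p$ and $Y$ be given by the lemmas, and write $K'=K_{s-1}(N^2)$.

**Step 1: the base point.** Put $z_1=z_0+N^{-7}\mathbf 1_S$, so that $\|z_1-z_0\|\le N^{-6}$. Collect the lower-degree terms in the map

$$
G=\big(F_{p,j}\big)_{p\in Y\cup\{z_1\},\ 1\le j<s},
$$

with $G=0$ if $s=1$. It has degree at most $s-1$ and at most $3sD^2$ coordinates. Since $15s^2D^2\le N^2$, the claim applies to $G$ with parameter $N^2$. It gives a base point $\zeta\ge0$ with $\|\zeta\|\le N^{-6}$, and at most $K'$ tests.

Set $z=z_1+\zeta$. Then $z\ge0$ and $\|z\|\le N^{-3}/2+2N^{-6}\le N^{-3}$.

**Step 2: the tests.** Let $q$ be a coordinate of $q_p$ for some $p\in Y$. By Lemma B.2 and $\|\zeta\|\le1$,

$$
q(\zeta+\nu)-q(\zeta)=N^{8s}\sum_{j=1}^s\binom sj g_{q,j}(\nu),\tag{2}
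$$

where each $g_{q,j}$ is a test of order $j$. Add all these to the tests for $G$. The total is at most $K'+2sD^2\le K_s(N)$. Neither $z$ nor the tests depend on $\nu$.

**Step 3: cancelling the lower degrees.** Let $\nu$ and $\eta$ be as in the claim. Then $\eta\le N^{-6}/K'$, so induction gives $\zeta'\ge0$ with

$$
G(\zeta+\nu)=G(\zeta'),\qquad\|\zeta'-\zeta\|\le K'\eta\le N^{-6}.
$$

Put $v=T(\zeta+\nu)-T(\zeta')$. The lower-degree terms at $z_1$ agree, so

$$
F(z+\nu)=F(z_1+\zeta')+v.\tag{3}
$$

**Step 4: bounding the correction.** The lower-degree terms also agree at each $p\in Y$. By Lemma B.2,

$$
v=F'(p)\big(q_p(\zeta+\nu)-q_p(\zeta')\big).
$$

A test of order $s$ is $s$-Lipschitz on the unit ball. Together with (2), this gives, for each coordinate $q$,

$$
|q(\zeta+\nu)-q(\zeta')|\le N^{8s}\big(2^s\eta+sK'\eta\big)\le N^{9s}K'\eta.
$$

Lemma B.3 now provides a smooth field $\xi:\mathcal B\to\mathbb R^S$ with

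$$
F'(p)\xi(p)=v,\qquad\|\xi(p)\|\le N^{9s+2}K'\eta\le N^{-6s-1}\le N^{-7}.\tag{4}
$$

**Step 5: cancelling the top degree.** Solve $\dot p=\xi(p)$ from $p(0)=z_1+\zeta'$. The starting point is within $3N^{-6}$ of $z_0$. By (4), the solution stays in the interior of $\mathcal B$ until time $1$. Let $z'=p(1)$.

Along the path, $\frac{d}{dt}F(p(t))=v$. Hence (3) gives $F(z')=F(z+\nu)$.

Only the coordinates in $S$ move. Each starts at a value of at least $N^{-7}$ and moves by at most $N^{-7}$, so $z'\ge0$. Finally,

$$
\|z'-z\|\le K'\eta+N^{9s+2}K'\eta\le K_s(N)\eta.
$$

This proves the claim and the theorem. ∎

### B.3 Lower bounds

Write $\chi_a(\omega)=(-1)^{\langle a,\omega\rangle}$ and $\nu_a=P_{a,+}-P_{a,-}$. This signed measure is supported on the probes, where

$$
\nu_a\big(x(\omega,c,\tau)\big)=\frac{\tau(-1)^c\chi_a(\omega)}{600\cdot2^n(n+1)}.\tag{5}
$$

It has total mass zero and norm $1/300$.

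**Lemma B.4 (Tests miss the shift).** *For every test $g$ on $\mathbb R^{\mathcal X}$ and a uniform key $a$, we have $\mathbb E_a\,g(\nu_a)^2\le2^{-n}$.*

*Proof.* Let $g$ have order $j$. Summing over the variables $c$ and $\tau$ in (5) gives

$$
g(\nu_a)=\mathbb E_{\omega_1,\dots,\omega_j}\big[\chi_a(\omega_1\oplus\dots\oplus\omega_j)\,\tilde C(\omega_1,\dots,\omega_j)\big],
$$

where $|\tilde C|\le1$ and $\tilde C$ does not depend on $a$. Condition on the sum $\omega_1\oplus\dots\oplus\omega_j$, which is uniform. Then $g(\nu_a)$ is the Fourier coefficient at $a$ of a function on $\{0,1\}^n$ bounded by $1$. Parseval's identity gives $\sum_ag(\nu_a)^2\le1$. ∎

#### B.3.1 Proof of Theorem 5.1

Extend $\mu$ to signed measures by $\mu(\pi)=\int\tilde h\,d\pi^{\otimes s}$. This extension is homogeneous of degree $s$.

The distribution $P_{a,-}$ is affine in $a$. Indeed, only its key inputs depend on $a$, and for $j\le n$ their conditional law is $(1-a_j)\delta_{e_0}+a_j\delta_{e_0+e_j}$. Using $a_j^2=a_j$, we can therefore write

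$$
\mu(P_{a,-}+u)=\sum_{I\subseteq\{1,\dots,n\},\ |I|\le s}\Big(\prod_{j\in I}a_j\Big)F_I(u),\tag{6}
$$

where each $F_I:\mathbb R^{\mathcal X}\to\mathbb R^D$ has degree at most $s$ and does not depend on $a$.

Let $F$ consist of all the $F_I$ together with the total mass $\sum_xu(x)$. It has at most $2D(n+1)^s$ coordinates. Apply Theorem 4.1 with

$$
N=100\,sD(n+1)^{s+1}
$$

to obtain $z$ and $\mathcal G$. The assumption on $D$ says that $K^3\le2^n$. By Lemma B.4, some key $a$ satisfies

$$
\sum_{g\in\mathcal G}g(\nu_a)^2\le K2^{-n}\le K^{-2}.
$$

For this key there is $z'\ge0$ with $F(z+\nu_a)=F(z')$. The mass coordinate gives $\|z\|=\|z'\|$. By (6), the other coordinates give $\mu(P_{a,+}+z)=\mu(P_{a,-}+z')$. Define

$$
P_+=\frac{P_{a,+}+z}{1+\|z\|},\qquad P_-=\frac{P_{a,-}+z'}{1+\|z\|}.
$$

Since $\|z\|\le N^{-3}\le\min\{n^{-4},10^{-6}\}$, both are clients in $\mathcal C_n$. By homogeneity, $\mu(P_+)=\mu(P_-)$.

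The two clients thus have the same limiting model. Each gives the main input probability at least $0.98$, and they label it oppositely. The two errors on this input sum to one, so $\varepsilon_{P_+}+\varepsilon_{P_-}\ge0.98$. ∎

#### B.3.2 Proof of Theorem 5.2

Put $\Phi=(A\alpha)\odot h$. Then $\|\Phi\|_2\le HR$ on every batch. We expand measure-valued functions of $a$ in the characters $a\mapsto\chi_a(\omega)$.

The constant coefficient of $P_{a,-}$ has norm $1$. Its $n$ other nonzero coefficients each have norm $1/(200(n+1))$. So its coefficient norms sum to at most $\beta_-=1+1/200$.

By (5), every coefficient of $\nu_a$ has norm $2^{-n}/300$. Hence the coefficient norms of $P_{a,+}$ sum to at most $\beta_+=\beta_-+1/300<1.01$. Now telescope:

$$
P_{a,+}^{\otimes B}-P_{a,-}^{\otimes B}=\sum_{i=1}^BP_{a,+}^{\otimes(i-1)}\otimes\nu_a\otimes P_{a,-}^{\otimes(B-i)}.
$$

The coefficients of a product are convolutions of the coefficients of its factors. Every coefficient of this difference therefore has norm at most

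$$
\frac{2^{-n}}{300}\sum_{i=1}^B\beta_+^{i-1}\beta_-^{B-i}=2^{-n}\big(\beta_+^B-\beta_-^B\big)\le2^{-n}\,1.01^B.
$$

Let $w_{a,b}$ be the limiting parameter on $P_{a,b}$. Integrate $\Phi$ against the difference, and apply Parseval's identity over the $2^n$ coefficients:

$$
\mathbb E_a\|w_{a,+}-w_{a,-}\|_2^2\le2^{-n}\big(HR\cdot1.01^B\big)^2.
$$

For each $a$, the two errors on the main input sum to at least $1-L\|w_{a,+}-w_{a,-}\|_2$. Multiply by $0.99/2$, average over $a$, and apply the Cauchy–Schwarz inequality. This gives the stated bound.

For batch $k$, independence gives $\mathbb E\|w_k-w_{a,b}\|_2\le HR/\sqrt k$, which changes the error by at most $LHR/\sqrt k$. The last assertion follows from $1.01^{10}<2^{1/6}$. ∎

### B.4 Proof of Proposition 5.3

In both parts we use one module, $w_G=0$ and $\alpha=1$, and we will have $H=R=1$. It suffices to predict $b$ on every input, since the error is then at most $0.01+n^{-4}$.

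**Part 1.** Let $h(x)\in\mathbb R^{\mathcal X}$ be the indicator vector of $x$, so that $\mu(P)=P$. The probe law of $P_{a,-}$ does not depend on $a$. By (5), any two clients with opposite bits are therefore at $\ell_1$ distance at least $1/300-4n^{-4}\ge1/400$. Let $\mathcal C_n^-$ be the set of clients with bit $-1$, and define

$$
f_{+1}(x;w)=\min\big\{1,\ 400\,|\mathcal X|^{1/2}\operatorname{dist}_2(w,\mathcal C_n^-)\big\}.
$$

This model predicts $b$ at $w=P$. Since $|\mathcal X|=O(n2^n)$, the bounds on $D$ and $L$ follow.

**Part 2.** Let $h(X)=1$ if there is a key $a'$ such that $\langle a',\omega\rangle-c$ is even for every probe in $X$ with $\tau=1$. Otherwise let $h(X)=0$.

On a clean client with $b=+1$, we always have $h=1$. On a clean client with $b=-1$, each input rules out a given $a'$ with probability at least $\frac1{200}\cdot\frac13\cdot\frac13=\frac1{1800}$. A union bound gives $\mu\le2^ne^{-B/1800}=(2/e)^n$.

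Contamination changes $\mu$ by at most $Bn^{-4}=o(1)$. For large $n$, we thus have $\mu\ge2/3$ when $b=+1$ and $\mu\le1/3$ when $b=-1$. The model $f_{+1}(x;w)=\min\{1,\max\{0,3w-1\}\}$ predicts $b$ and has $L=3\sqrt2<5$. ∎
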